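# Regular dependency grammars are nearly reversible

Claude

*Autonomous unpublished manuscript*

## Abstract

Besombes and Marion showed that reversible lexical dependency grammars are identifiable in the limit from positive unlabelled dependency trees. We determine what reversibility costs. Up to finitely many sentences, every context-free language is generated by a projective reversible grammar with at most three dependents per word. Two dependents do not suffice. Up to finitely many trees, every regular dependency grammar of valency $v$ and block degree $f$ can be made reversible by changing the heads of at most a fraction $\varepsilon$ of the words of each sentence. The new grammar has valency $v+1$ and block degree $2f$, and $2f$ is optimal under any fixed bound on valency. For a fixed alphabet and fixed $v,f,\varepsilon$, both constructions have polynomial size, so the original algorithm identifies the new grammars from polynomially many of their trees. The lower bounds use large alphabets.

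## 1. The price of identification

In the tradition of Tesnière (1959) and Mel'čuk (1988), a speaker builds a dependency tree and then pronounces it as a sentence. Besombes and Marion (2002) based a model of acquisition on these two tiers. Jean speaks, a parser restores his trees, and Marie has to find his grammar from these positive examples. For arbitrary grammars this is impossible (Gold, 1967). Besombes and Marion showed that a simple merging algorithm $\phi$ succeeds when Jean's grammar is *reversible*.

The value of the model depends on what reversibility excludes, and at first sight it excludes a great deal. If Jean accepts *the sheep runs*, *the sheep run* and *the rabbit runs*, with their usual trees, he must accept *the rabbit run*. There also seems to be little room for a repair. A dependency tree has no nodes besides its words. When it is projective, its arcs carry a bounded number of bits per word, however large the vocabulary and the grammar are.

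We prove that, apart from finitely many short sentences, very little is excluded.

- Every context-free language has a projective reversible grammar with three dependents per word (Theorem 9). Two are not always enough (Theorem 12).
- Every regular dependency grammar, projective or not, has a reversible counterpart with the same sentences and with all but a fraction $\varepsilon$ of the same arcs (Theorem 7). The price is one more dependent per word and twice as many intervals per subtree.
- With bounded valency this doubling is necessary. For projective grammars it is necessary at any valency (Theorem 13), but only self-embedding can force it (Theorem 8).

Marie's algorithm is unchanged and knows nothing of these constructions. Her examples, however, must be the trees of the new grammar.

Two kinds of information make a grammar irreversible: the non-terminals that it forgets, and the words that it has checked and then forgets. We write the former in the directions of a few arcs. The latter are too many to be written anywhere. We multiply them together in a finite group, and use a few more arcs to make the product equal to the identity.

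## 2. Regular dependency grammars

A *dependency tree* is a nonempty sentence over an alphabet $\Sigma$, together with a rooted tree on its positions, which we call *words*. Its *shape* is what remains when the letters are forgotten. Every word counts among its own descendants. The *valency* of a tree is the largest number of dependents of a word. The *blocks* of a set of words are its maximal intervals. The *block degree* of a tree is the largest number of blocks formed by the descendants of a word. Trees of block degree 1 are *projective*.

Following Kuhlmann (2013), we give each word $u$ a *label*. Number the dependents of $u$ in the order of their leftmost descendants. Read the sentence, writing the letter of $u$ for $u$, the number $i$ for a descendant of its $i$-th dependent, and $*$ for any other word. Then collapse each run of equal numbers or stars, and erase stars at both ends.

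**Example 1.** In *a rabbit came that limped*, let *rabbit* depend on *came*, let *a* and *limped* depend on *rabbit*, and let *that* depend on *limped*. The label of *rabbit* is $1\ \mathit{rabbit} * 2$, and that of *came* is $1\ \mathit{came}\ 1$.

A label shows the number of blocks of its word and of each dependent. The labels of a tree form a term. Conversely, a term in which these numbers match, with one block at the root, describes exactly one tree: substitute the blocks of the $i$-th dependent for the occurrences of $i$. We identify trees with terms, and speak of subtrees and contexts accordingly.

A *regular dependency grammar* $\Gamma$ has finitely many non-terminals, each with a number of blocks, and a start symbol $S$ with one block. It has finitely many productions
$$X\to\alpha[Y_1,\dots,Y_r],$$
where $\alpha$ is a label and the numbers of blocks match. We write $\mathcal D(\Gamma)$ for its set of trees and $L(\Gamma)$ for its set of sentences. It has valency $v$ and block degree $f$ if its labels respect these upper bounds.

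These grammars are lexicalized linear context-free rewriting systems. The projective ones are the lexical dependency grammars of Hays (1961) and Gaifman (1965). We take all dependents to be non-terminals, as they are in the grammars that $\phi$ outputs.

Two trees are *$\varepsilon$-close* if they have the same sentence, of $n$ words say, and at most $\varepsilon n$ words have different heads in them. A grammar $\Gamma'$ is an *$\varepsilon$-approximation* of $\Gamma$ if, for some *threshold* $n_0$:

1. every tree of $\Gamma'$ is $\varepsilon$-close to a tree of $\Gamma$;
2. every tree of $\Gamma$ with at least $n_0$ words is $\varepsilon$-close to a tree of $\Gamma'$.

In particular $L(\Gamma')\subseteq L(\Gamma)$, and the difference is finite.

## 3. Reversible grammars and the learning algorithm

A grammar is *reversible* if it satisfies the following conditions. The second combines R2 and R3 of Besombes and Marion.

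**R1** Two productions with the same right side have the same left side.

**R2** Two productions with the same left side and the same label do not differ in exactly one dependent.

**Lemma 2.** *In a tree of a reversible grammar, the non-terminal at a word is determined by the subtree of that word. It is also determined by the context of that subtree.*

*Proof.* The first claim follows from R1 by induction. For the second, descend from $S$ to the word. At each step the non-terminals of the dependents off the path are known by the first claim, and R2 gives the remaining one. ∎

**Example 3.** No reversible grammar has the sentence set $\{a,b,ab\}$. By R1, the dependent in the tree of $ab$ would have the non-terminal $S$, and the language would be infinite. So finitely many exceptions have to be allowed.

On a finite set $H$ of trees, the algorithm $\phi$ runs as follows.

**Stage 0** Give each root the non-terminal $S$ and every other word a new non-terminal, and read off the productions.

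**Stage n+1** If two non-terminals witness a failure of R1 or R2, merge them. Otherwise stop.

This takes polynomial time. The next theorem is that of Besombes and Marion. We include the usual proof, since we need it without projectivity.

**Theorem 4.** *For every reversible grammar $\Gamma$ with $m$ productions, there is a set $H_0\subseteq\mathcal D(\Gamma)$ of at most $2m$ trees such that $\mathcal D(\phi(H))=\mathcal D(\Gamma)$ for all finite $H$ with $H_0\subseteq H\subseteq\mathcal D(\Gamma)$.*

*Proof.* Map each non-terminal of Stage 0 to the one that $\Gamma$ puts at the same word. Productions go to productions. Since $\Gamma$ is reversible, only non-terminals with the same image are ever merged. Hence $\mathcal D(\phi(H))\subseteq\mathcal D(\Gamma)$.

Remove the useless non-terminals of $\Gamma$. For each $X$, choose a subtree $e_X$ derived from $X$ and a context $c_X$ in which $S$ derives $X$, with $c_S$ empty. Let $H_0$ consist of the trees $c_X[e_X]$ and, for each production, the tree $c_X[\alpha[e_{Y_1},\dots,e_{Y_r}]]$. Let $\bar X$ be the non-terminal of $\phi(H)$ that derives $e_X$. By Lemma 2, $\bar X\to\alpha[\bar Y_1,\dots,\bar Y_r]$ is a production of $\phi(H)$, and $\bar S$ is its start symbol. ∎

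## 4. Making a grammar reversible

A *scheme* is a grammar in which a dependent on a right side is either a non-terminal or a fixed subtree, called a *piece*. The words of a production are its head and the words of its pieces. Its *frame* is its right side with the non-terminals left blank. Its *rank* is the number of these blanks. A production is an *end*, a *link* or a *fork* according as its rank is 0, 1 or at least 2.

The *main branch* of a piece starts at its root and always moves to the dependent with most descendants. Here and below, ties go to the first candidate. The *signal* of the piece is the sequence of directions, left or right, of the arcs of the main branch, read upwards from the leaf. We regard it as a bit string.

Let a piece have valency at most $v\ge1$ and more than $\ell$ words. We *write* a string of $\ell$ bits in it as follows. Take the lowest word of the main branch with more than $\ell$ descendants. It has at most $v\ell+1$ of them. Rebuild its subtree as a *chain*, from the top down: each word is the leftmost or the rightmost of those remaining, and has the next word as its only dependent. Each choice fixes the direction of one arc. Use the last $\ell$ choices to make the signal begin with the given string, and choose the leftmost word before that.

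**Example 5.** The chains on $abc$ are $a\to b\to c$, $\ a\to c\to b$, $\ c\to a\to b$ and $c\to b\to a$. Their signals are RR, LR, RL and LL.

Writing changes the heads of at most $v\ell+1$ words. It changes neither the sentence nor the descendants of any word outside the chain. The valency stays at most $v$. The block degree does not grow, because removing an extreme word from a set creates no new block.

**Proposition 6.** *Let $\Delta$ be a scheme with $\nu$ non-terminals and at most $V$ dependents in each production. Fix $b_1$, and call* marked *the ends, and the links with at least $b_1$ words. Put $\ell_0=(2V+3)\lceil\log_2(\nu+1)\rceil$. Let $\ell_1\le\ell_0$ bits suffice to name the pair of non-terminals of any marked link. Let $k\ge2$ and $M=2^{k-1}$. Assume the following.*

**H1** *$S$ occurs in no right side and is the left side of no end. Productions with the same left side $X\ne S$ have the same rank.*

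**H2** *Two unmarked links with the same frame have the same left side if and only if they have the same non-terminal dependent.*

**H3** *Every end has a piece with more than $k+\ell_0$ words. Every marked link has a piece with more than $k+\ell_1$ words.*

**H4** *Whatever signals are written, the right side of an end is never a subtree of a piece, and at most $2^{M-1}$ different pieces arise in all.*

*Then there is a reversible grammar $\Gamma'$ with the following properties.*

1. *Every tree of $\Gamma'$ comes from a derivation of $\Delta$ by writing at most $k+\ell_0$ bits in one piece of each marked production.*
2. *Every derivation with more than $M$ occurrences of marked productions gives a tree of $\Gamma'$ in this way.*
3. *For fixed $V$, the size of $\Gamma'$ is polynomial in $2^M$ and the size of $\Delta$.*

*Proof.* **Step 1: the non-terminals.** We build a scheme $\Delta_1$. Its non-terminals are triples $(\lambda,X,\rho)$, where $\lambda$ and $\rho$ are lists of at most $V+1$ non-terminals of $\Delta$. A triple can be named with $\ell_0$ bits. For $X=S$ we allow only the triple with two empty lists, which is the start symbol. Writing $F$ for a frame, we take the following productions for all allowed $\lambda,\rho$.

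- A fork $X\to F[Y_1,\dots,Y_r]$, with $p=(X,Y_1,\dots,Y_r)$, gives
$$(\lambda,X,\rho)\to F[(\lambda,Y_1,p),\,(p,Y_2,p),\,\dots,\,(p,Y_{r-1},p),\,(p,Y_r,\rho)].$$
- A link $X\to F[Y]$ gives $(\lambda,X,\rho)\to F'[(\lambda,Y,\rho)]$. If the link is unmarked, $F'=F$. Otherwise $F'$ is obtained by writing in the largest piece $k$ *free bits*, followed by the name of $(X,Y)$.
- An end $X\to F$ gives $(\lambda,X,\rho)\to F'$. Here $F'$ is obtained by writing in the largest piece $k$ free bits, followed by the name of $(\lambda,X,\rho)$.

All values of the free bits are allowed. Thus a fork, which may have no room for a signal, has its non-terminals written in ends below it. Every derivation of $\Delta$ lifts to $\Delta_1$ from the top down, with any choice of free bits. Every derivation of $\Delta_1$ is such a lift. We claim two properties of $\Delta_1$.

*(a) The right side of a production determines its left side.* In a fork, the first non-terminal gives $\lambda$ and $p$, hence $X$, and the last gives $\rho$. In a link, the non-terminal gives $\lambda$ and $\rho$, and the number of words tells whether the link is marked. Then $X$ is given by the signal or by H2. In an end, the signal gives the whole triple.

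*(b) If two productions have the same left side and label, and differ in exactly one dependent, then this dependent is a piece in both.*

Suppose that it is a non-terminal in both, so that the frames are equal. For forks, another non-terminal dependent is common and gives $p$, which together with the left side determines all the non-terminal dependents. For links, $Y$ is given by the signal or by H2. Either way the two productions coincide.

Suppose that it is a non-terminal in one and a piece in the other. The ranks then differ by one. By H1, the left side is the start symbol and both ranks are positive. So some non-terminal dependent is common. Since $\lambda$ and $\rho$ are empty, this dependent determines the rank: in a link both its lists are empty, and in a fork at least one list is nonempty and every nonempty list is $p$. This is a contradiction.

**Step 2: the pieces.** Call a piece *open* if its main branch contains a word whose subtree is a chain of $k+1$ words. Rebuilding this chain gives $2^k$ open pieces, distinguished by the first $k$ bits of their signals. They form a *class*. A piece that is not open is a class by itself. As the free bits of a marked production vary, the piece that carries them runs through a class.

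Let $\mathbb G$ be the wreath product of $\mathbb Z_2$ by $\mathbb Z_M$. Its elements are the pairs $(x,s)$ with $x=(x_0,\dots,x_{M-1})\in\mathbb Z_2^M$ and $s\in\mathbb Z_M$. The product is
$$(x,s)(x',s')=(x+\tau^s x',\ s+s'),$$
where $\tau$ moves coordinate $i$ to $i+1$ modulo $M$.

Give each piece $P$ of $\Delta_1$ a value $g(P)=(x,s)$ as follows. The bits $x_1,\dots,x_{M-1}$ name the class of $P$, which H4 permits. If $P$ is open, the pair $(x_0,s)$ is read from the first $k$ bits of its signal. Otherwise this pair is zero. The map $g$ is injective. The *value* of a derivation is the product of the values of its pieces, in the order of the term.

Consider a derivation with more than $M$ marked productions. We show that its free bits can be chosen so that its value is the identity. Let $P_0,\dots,P_M$ be pieces that carry free bits, listed in the order of the product, and fix all other free bits. For $j=1,\dots,M$ in turn, choose the component $s$ of $P_{j-1}$ so that the components $s$ of all factors before $P_j$ add up to $j$. Choose that of $P_M$ so that the total is 0. The bit $x_0$ of $P_j$ now toggles coordinate $j \bmod M$ of the product and nothing else. So the bits $x_0$ of $P_1,\dots,P_M$ can make all the coordinates zero.

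**Step 3: the grammar.** For each subtree $Q=\alpha[Q_1,\dots,Q_r]$ of a piece of $\Delta_1$, the grammar $\Gamma'$ has a non-terminal $\langle Q\rangle$, with the single production
$$\langle Q\rangle\to\alpha[\langle Q_1\rangle,\dots,\langle Q_r\rangle].$$
It also has the non-terminals $(A,\gamma)$, where $A$ is a non-terminal of $\Delta_1$ and $\gamma\in\mathbb G$. Given a production of $\Delta_1$ with left side $A$, replace each piece $P$ by $\langle P\rangle$, of value $g(P)$. Replace each non-terminal $A_i$ by any $(A_i,\gamma_i)$, of value $\gamma_i$. The new left side is $(A,\gamma)$, where $\gamma$ is the product of the values of the dependents. The start symbol is that of $\Delta_1$, paired with the identity.

So $\Gamma'$ generates the trees of those derivations of $\Delta_1$ whose value is the identity. This proves properties 1 and 2. Each production of $\Delta$ gives at most $2^k(\nu+1)^{2V+2}$ productions of $\Delta_1$. Each of these gives at most $(M2^M)^V$ productions of $\Gamma'$, besides one for each word of its pieces. This proves property 3.

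We check R1. By H4, a production of some $\langle Q\rangle$ and a production of some $(A,\gamma)$ never have the same right side. In the first kind, the right side determines $Q$. In the second, it determines $A$ by (a), and $\gamma$ as a product.

We check R2. Only the left sides $(A,\gamma)$ have several productions. Suppose that two of them have the same label and agree in all dependents but one. By cancellation in $\mathbb G$, the two remaining dependents have the same value. If both stand for pieces, they are equal because $g$ is injective. Otherwise, by (b), they come from the same non-terminal of $\Delta_1$, and again they are equal. ∎

## 5. Keeping the dependencies

A tree is *well-nested* if no two disjoint subtrees interleave. Well-nested trees of block degree 2 are the dependency structures of tree adjoining grammars (Bodirsky, Kuhlmann and Möhl, 2005).

**Theorem 7.** *Fix $\Sigma$, $f,v\ge1$ and $\varepsilon>0$. Every regular dependency grammar $\Gamma$ over $\Sigma$ with block degree $f$, valency $v$ and $N\ge2$ non-terminals has a reversible $\varepsilon$-approximation with block degree $2f$, valency $v+1$, $N^{O(1)}$ productions and threshold $O(\log^2N)$. If $f=1$, its trees are well-nested.*

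*Proof.* Let $b$ be a parameter and $B=(v+1)b$. Consider a tree of $\Gamma$ with at least $B$ words, together with a derivation. A word is *heavy* if it has at least $B$ descendants, and *light* otherwise. The *light subtrees* of a heavy word are the subtrees of its light dependents.

**Cells.** We declare some heavy words to be *stations*. First take those with at least two heavy dependents, and those with a light subtree of at least $b$ words. These include every heavy word without a heavy dependent, because $B-1\ge vb$.

Each remaining heavy word has exactly one heavy dependent, and together with its light subtrees it has at most $vb$ words. These words form disjoint paths, each ending just above a station. Walk down each path, collecting its words and their light subtrees. Whenever the collection has reached $b$ words and the path is not finished, make the next word a station and start a new collection below it.

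The *approach* of a station is the collection just above it. It may be empty, and it has fewer than $b+vb=B$ words. The *cell* of a station consists of the station, its light subtrees and its approach. The cells partition the tree, and each has at most $(v+1)B$ words. Every heavy dependent of a station is the top word of another cell. A station with fewer than two heavy dependents has a light subtree or an approach of at least $b$ words.

**The scheme.** Name a cell $(X,r)$, where $X$ is the non-terminal at its top word and $r$ is the number of heavy dependents of its station. Name the root cell by a new start symbol instead.

Turn each cell into a production whose left side is its name. The head is the station $u$. The dependents are the light subtrees of $u$, the names of the cells just below, and the approach if it is nonempty. Thus the approach is detached from above $u$ and hung below it as a piece. The order of the words is kept. Let $\Delta$ consist of all productions obtained in this way from trees with at least two cells.

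Given any derivation of $\Delta$, replace each production by a cell from which it came. These cells fit together into a tree of $\Gamma$ with the same sentence. In each cell, only the station and the top word have changed heads.

A station gains at most one dependent, and its new descendants are the old descendants of the top word of its cell. A heavy word of the approach loses the old descendants of the station. Light words keep their descendants. The difference of two sets of at most $f$ blocks has at most $2f$ blocks. So $\Delta$ has valency $v+1$ and block degree $2f$, and its pieces have valency at most $v$.

**Reversibility.** Apply Proposition 6 with $V=v+1$, with all links marked, and with $\ell_1=\ell_0=O(\log N)$. H1 holds by the choice of names, and H2 is vacuous. Pieces have fewer than $B$ words and ends have at least $B$. The labels come from a fixed finite set, so there are $2^{O(b)}$ possible pieces. Hence H4 holds with $M=O(b)$ and $k=O(\log b)$. H3 holds if $b>k+\ell_0$.

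Ends and links have at least $b$ words, and a derivation has fewer forks than ends. So a derivation of $n$ words uses at most $2n/b$ productions. After the signals are written, the number of changed heads is at most
$$\frac{2n}{b}\,\bigl(v(k+\ell_0)+3\bigr).$$
For a suitable $b=O(\log N)$, this is at most $\varepsilon n$ and H3 holds. Then $\Delta$ has size $2^{O(b)}N^{v+1}$ and $2^M=2^{O(b)}$, so $\Gamma'$ has polynomial size. A tree with at least $2(M+1)(v+1)B$ words has at least $2(M+1)$ cells, more than $M$ of which are marked. This gives the threshold.

Finally let $f=1$. A subtree with two blocks lies in the approach of a station, and its gap is the old set of descendants of that station. Any subtree that meets this gap lies inside it or contains the whole approach. So no two disjoint subtrees interleave. ∎

A projective grammar is *self-embedding* if $X\Rightarrow^* lXr$ for some non-terminal $X$ and nonempty terminal strings $l$ and $r$.

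**Theorem 8.** *A projective grammar that is not self-embedding has a projective reversible $\varepsilon$-approximation for every $\varepsilon>0$.*

*Proof.* We modify the previous proof by cutting each approach into several pieces. Let $w_1,\dots,w_h$ be its heavy words from the top down, let $w_{h+1}$ be the station, and let $X_i$ be the non-terminal at $w_i$. For $i\le h$, call $w_i$ *recurrent* if $X_{i+1}\Rightarrow^* l'X_ir'$ for some terminal strings $l',r'$.

The words that are not recurrent carry distinct non-terminals. So there are at most $N$ of them, and the recurrent words form at most $N+1$ runs. For a run $w_i,\dots,w_j$ we have $X_i\Rightarrow^* lX_{j+1}r$, where $lr$ consists of the run and its light subtrees. Since $X_{j+1}$ leads back to $X_i$, one of $l$ and $r$ is empty. So the run and its light subtrees form a projective tree on an interval.

Hang directly below the station each such tree, each word that is not recurrent, and each light subtree of such a word. This makes at most $K=(N+1)(v+1)$ projective pieces and changes at most $K+1$ heads in the cell. Every end or link still has a piece with at least $b/K$ words. Take $V=v+K$. Then $K$ and $\ell_0$ do not depend on $b$, and $k=O(\log b)$. So for large $b$, H3 holds and at most $\varepsilon n$ heads change. The other hypotheses hold as before. ∎

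## 6. Keeping the sentences

**Theorem 9.** *Fix $\Sigma$. Let $L\subseteq\Sigma^*$ have a context-free grammar of size $m\ge2$. There is a projective reversible grammar $\Gamma'$ of valency 3, with $m^{O(1)}$ productions, such that $L(\Gamma')\subseteq L$ and every sentence of $L\setminus L(\Gamma')$ has length $O(\log^2m)$.*

*Proof.* The nonempty sentences of $L$ have a grammar with $N=m^{O(1)}$ non-terminals and with productions of the forms $X\to a$, $X\to aY$ and $X\to aYZ$ (Rosenkrantz, 1967). We may assume $N\ge2$. This is a projective dependency grammar of valency 2. Cut its trees into cells as in Theorem 7, with $B=3b$, and use only the trees with at least two cells.

Let $b_1\le b$ be a second parameter. Each cell gives one or two productions. Its name $A$ is $(X,j)$, where $X$ is the non-terminal at its top and $j$ is the rank of its first production. The root cell again gets a new start symbol. Below, $A_Y$ and $A_Z$ are the names of the lower cells, and all pieces are chains running from left to right.

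- A cell $X\Rightarrow^*w$ gives an end. Its head is the first word of $w$. Its two pieces are the second word and the rest of $w$.
- A cell $X\Rightarrow^* lYr$ gives the link $A\to l\,A_Y\,r$. Its head is the first word of $lr$. What remains of $l$ and of $r$ forms at most two pieces.
- A cell $X\Rightarrow^* lX'r\Rightarrow l\,aYZ\,r$ gives the fork $A\to aA_YA_Z$ if $lr$ is empty. Otherwise it gives a link $A\to l\,W\,r$, built as above, and the fork $W\to aA_YA_Z$. Here $W=(X',2)$ if $|lr|\ge b_1$, and otherwise $W$ is a special non-terminal $[A,l,r]$.

This scheme is projective and has valency 3. By induction on derivations, a name $(X,j)$ derives only strings of $X$, and $[A,l,r]$ derives only strings $w$ such that $lwr$ is a string of the non-terminal underlying $A$. So the scheme generates only sentences of $L$.

We check the hypotheses of Proposition 6. H1 holds by the choice of names. Cells of the second kind have at least $b\ge b_1$ words, so the unmarked links are exactly those of the form $A\to l\,[A,l,r]\,r$. Their frames determine $l$ and $r$, and H2 follows. Pieces have valency at most 1, also after writing, whereas the head of an end has two dependents. There are $2^{O(b)}$ possible pieces. So H4 holds with $M=O(b)$ and $k=O(\log b)$.

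Marked links involve no special non-terminal, so we may take $\ell_1=O(\log N)$. There are $N\,2^{O(b_1)}$ non-terminals in all, so $\ell_0=O(b_1+\log N)$. H3 holds as soon as
$$(b_1-1)/2>k+\ell_1\qquad\text{and}\qquad B-2>k+\ell_0 .$$
Take $b=Cb_1$ and $b_1=\lceil C'\log N\rceil$, choosing first $C$ and then $C'$ large enough. The bounds on the size and on the omitted sentences follow as in Theorem 7. ∎

**Corollary 10.** *With the parameters fixed as in Theorems 7 and 9, the algorithm $\phi$ identifies the grammars of these theorems from positive examples, and polynomially many characteristic trees suffice.*

This follows from Theorem 4. The exceptions in Theorem 9 are no obstacle to learning, since every tree built there has a word with two dependents. Let Jean present the omitted nonempty sentences as chains, and let Marie store the chains and pass the other trees to $\phi$. This one learner then identifies every context-free language without the empty word exactly, from projective trees of valency 3.

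## 7. Lower bounds

Let $q$ be a prime. Take as letters a symbol $\#$ and the elements of $\mathbb F_q^2$. Put $(a,b)\sim(c,d)$ when $b+d=ac$. This relation is symmetric. Each element of $\mathbb F_q^2$ is related to exactly $q$ elements, and two distinct elements have at most one common neighbour.

Fix a length $n$ and $r$ disjoint pairs of positions. A sentence of length $n$ is *correct* if every pair holds related letters and all other positions hold $\#$. There are $q^{3r}$ correct sentences. A *branch* is a path going down from the root. It *cuts* a pair if some word of the branch has exactly one member of the pair among its descendants.

**Lemma 11.** *Let $\Gamma$ be reversible, and let all its sentences of length $n$ be correct. If a shape has a branch that cuts at least $s$ pairs, then $\Gamma$ has at most $2^{r+1}q^{3r-s/2}$ trees of this shape.*

*Proof.* Let $T$ be the set of these trees. For each cut pair $j$, fix a word $u_j$ of the branch that cuts it. Call the member that descends from $u_j$ *inner* and the other one *outer*.

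Two trees of $T$ with the same non-terminal at $u_j$ can exchange their subtrees there. So, among the trees with a given non-terminal at $u_j$, every inner letter of pair $j$ is related to every outer letter. Since distinct letters have at most one common neighbour, this non-terminal fixes the inner letter or fixes the outer letter. Consequently each tree has a set $J$ of at least $s/2$ cut pairs such that its non-terminals fix the outer letter for all $j\in J$, or fix the inner letter for all $j\in J$.

Take two distinct trees of the first kind, with the same $J$, and suppose that they differ only at outer positions of $J$. Among the pairs where they differ, choose $j$ with $u_j$ lowest. If an outer position of a pair $j'$ descends from $u_j$, then $u_{j'}$ is strictly lower than $u_j$. So the two trees have the same subtree at $u_j$. By Lemma 2 they have the same non-terminal there, and hence the same outer letter, a contradiction.

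For the second kind, suppose that the trees differ only at inner positions of $J$, and choose $j$ with $u_j$ highest. Then they have the same context at $u_j$, and Lemma 2 again gives a contradiction.

So once $J$ and the kind are known, a tree is determined by one letter of each pair in $J$ and by both letters of the other pairs. This leaves at most $q^{2|J|}q^{3(r-|J|)}\le q^{3r-s/2}$ trees. There are at most $2^{r+1}$ choices of $J$ and the kind. ∎

Suppose now that every correct sentence has a tree in $\Gamma$ with such a branch, and that these trees use at most $C^n$ shapes. Then
$$q^{s/2}\le 2^{r+1}C^n. \tag{1}$$
For projective trees of any valency we may take $C=27$, since bracketing each subtree describes the shape by $3n$ symbols of three kinds. For bounded valency and block degree there are finitely many labels once the letters are forgotten, and we may take their number for $C$. In both cases $C$ does not depend on $q$.

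**Theorem 12.** *There is a linear context-free language that differs in infinitely many sentences from the language of every projective reversible grammar of valency 2.*

*Proof.* Take the sentences
$$x_1x_1'\cdots x_hx_h'\ \#\ y_hy_h'\cdots y_1y_1'\qquad\text{with }x_i\sim y_i\text{ and }x_i'\sim y_i'.$$
Here $n=4h+1$ and $r=2h$. In a projective tree of valency 2, take the branch from the root to $\#$. If $\#$ has exactly one left dependent, continue the branch to it. We show that for every $i$, this branch cuts $(x_i,y_i)$ or $(x_i',y_i')$.

Let $u$ be the lowest word on the path from the root to $\#$ that has all four of these words as descendants. If $u$ is $\#$, it has one dependent on each side, and the left one cuts both pairs.

Otherwise let $u'$ be the next word of the path. Its descendants form an interval containing $\#$. The word $u$ has at most one other dependent, whose descendants lie on one side of $\#$. Two of the four words lie on the opposite side, and at most one of them is $u$. So at least one of the four descends from $u'$, though not all of them do. They occur in the order $x_i,x_i',y_i,y_i'$, so no interval contains one whole pair and nothing of the other. Hence $u'$ cuts a pair.

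If a projective reversible grammar of valency 2 agreed with the language on all long sentences, (1) would hold with $s=h$ for all large $h$. This is false when $q$ is large enough. ∎

**Theorem 13.** *For all $f,V\ge1$, there is a grammar of block degree $f$ and valency 1 that has no reversible $\frac1{4f}$-approximation of block degree $2f-1$ and valency $V$. For $f=1$, a single grammar has no projective reversible $\frac14$-approximation of any valency.*

*Proof.* Let $n\ge4f$ be a multiple of $2f$. Take words $u_1,\dots,u_n$, where $u_j$ is the head of $u_{j+1}$. Arrange them in $2f$ consecutive *zones*. Zone $z$ holds the $u_j$ with $j\equiv z \pmod{2f}$, by increasing $j$ if $z$ is odd and by decreasing $j$ if $z$ is even. For $f=1$ the sentence is $u_1u_3u_5\cdots u_6u_4u_2$. Require the letters of $u_{2i-1}$ and $u_{2i}$ to be related, so that $r=n/2$.

The descendants of any word fill at most one interval in each pair of zones $2c-1,2c$. So the block degree is at most $f$. The label of $u_j$ depends only on its letter, on $j \bmod 2f$, and on whether $u_j$ is among the first $2f$ words, among the last $2f$, or neither. Non-terminals that record these data generate exactly these trees.

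Suppose that $\Gamma'$ is an approximation of the forbidden kind, and let $n$ be large. All its sentences of length $n$ are correct. Every correct sentence has a tree in $\Gamma'$ in which at most $n/4f$ heads have changed. In such a tree, call $i\le n/2-f$ *intact* if the $2f$ words $u_{2i},\dots,u_{2i+2f-1}$ have kept their heads. A changed head affects at most $f$ values of $i$. So at least $n/4-f$ values are intact.

If $i$ is intact, then $u_{2i}$ cuts the pair $(u_{2i-1},u_{2i})$ and has a descendant in every zone. Its descendants form at most $2f-1$ blocks, so one block meets two consecutive zones. Hence $u_{2i}$ lies on the branch that leads to the last word of one of the zones $1,\dots,2f-1$. One of these branches therefore cuts at least
$$\frac{n/4-f}{2f-1}\ \ge\ \frac n{8f}$$
pairs. So (1) holds with $s=n/8f$ for arbitrarily large $n$. This is false when $q$ is large enough in terms of $f$ and $C$. For $f=1$ we have $C=27$ whatever the valency. ∎

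## 8. Related works

- Besombes and Marion (2002) introduced reversible dependency grammars and the algorithm $\phi$, building on Angluin (1982). They noted that rigid categorial grammars translate into this class, but did not determine its generative power.

- Sakakibara (1992) proved that every context-free language has a reversible context-free grammar, which can be learned from skeletons. This is the closest precedent of Theorem 9. A skeleton may have any number of nodes above a given sentence, so it has unlimited room to record a derivation. A dependency tree has no such room, and Theorems 12 and 13 show that this restriction matters.

- Kanazawa (1998) learns categorial grammars with a known bound on the number of categories per word. Kuriyama (2026) learns multiple context-free languages that are substitutable relative to a known finite monoid. In both cases the learner depends on a parameter, and no value of the parameter covers all context-free languages. Vishnikin and Okhotin (2025) obtain every context-free language from a rigid categorial grammar, after a homomorphic encoding of the sentences. Our constructions leave the sentences unchanged.

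- The idea of spelling out a state over a long stretch of input, one bit per letter, comes from Crespi Reghizzi and San Pietro (2012, 2021). They enlarge the alphabet and obtain locally testable languages, whose recognizers may forget freely. The need to dispose of forgotten information is familiar from reversible computation (Bennett, 1973). The relation $\sim$ is the incidence of points and lines, a standard example in the study of common information (Muchnik, 1998).

- It is known that suitable annotations can overcome Gold's theorem; see, for instance, Peng, Saberi and Velegkas (2026) on computational traces. In our results the only annotation is an unlabelled dependency tree, the annotated language is regular, and the learner was fixed beforehand.

Besombes and Marion hoped that dependency trees, unlike skeletons, would not depend on the grammar to be guessed. The arcs that we change do depend on it, and our constants are large, so the constructions are not a model of actual speech. They show where the hypothesis of reversibility has content. For projective trees it restricts self-embedding in a way that a small rate of attachment errors cannot hide. Once one gap per subtree is allowed, it is compatible with every lexical dependency grammar, on all long sentences, to any accuracy short of exactness.
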